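# Learning with Adversarial Disturbances: The Optimal Error of Every Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of binary classifiers when an adversary may move and relabel a fraction $\eta$ of the data. Caramanis and Mannor obtained the optimal mixture of classifiers, for a finite class and unlimited data, from a linear program of exponential size. Blanc recently showed that general randomized predictors achieve error $3\eta/2$, and that no smaller constant serves all classes. We show that the optimal error of each individual class of finite VC dimension can be approached from a sample of size linear in the dimension. This holds up to an arbitrarily small shift in $\eta$, even if the adversary sees the sample. For $\eta\le1/3$ the optimal error is $(3/2-\Theta(1/s))\eta$, where $s$ is a combinatorial parameter that we call the double star number. For $k$ classifiers it is at most $(3/2-1/(2k-2))\eta$, which is sharp for even $k$. We also compute the optimal predictor by a linear program of polynomial size, whereas finding the optimal mixture is NP-hard.

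## 1 Introduction

Research on learning from maliciously corrupted data has mostly sought a single error guarantee that is valid for all classes of classifiers [KL93, CBDF+99, BEK02, Bla26]. Such a guarantee is set by the hardest class and the most ambiguous data. It does not say what a decision-maker can achieve with the class and the data at hand. The main contribution of this paper is a strategy that is optimal for every class separately and needs only a finite sample, together with a combinatorial description of its error.

Our starting point is the work of Caramanis and Mannor [CM08]. Their decision-maker observes an entire corrupted distribution and chooses a mixture of classifiers from a finite class $\mathcal H$. The adversary has power $\eta$, and either flips labels (setup S1) or also moves points (setup S2). Their main result, Theorem 13, gives optimal strategies in both setups. In S2 the decision-maker solves a linear program that is exponential in the number $k$ of feasible classifiers. They bound the error by $(2-2/k)\eta$, and place its worst case between $2\eta(1-\eta)$ and $2\eta$. Infinite classes and finite samples are left open.

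The finite-sample counterpart of S2 is the nasty noise model of [BEK02]. The best guarantee we know for it is due to Blanc [Bla26]. For VC dimension $d$, he attains error $3\eta/2+\epsilon$ from $O(d/\epsilon^2)$ points, efficiently given an oracle for empirical risk minimization. He also shows that $3/2$ cannot be lowered in general and that mixtures cannot attain it. (With a much larger sample, the constant $3/2$ also follows from [CBDF+99] and [BHMS26].) If the distribution of the points is known, error $\eta+\epsilon$ is possible [Bla26], and Klivans et al. [KSTV26] achieve this efficiently with the same oracle. In S2 that distribution is unknown.

We go beyond these results in three ways. First, let $V^*_\eta(\mathcal H)$ be the smallest worst-case error in S2 that is achievable for $\mathcal H$ with unlimited data and arbitrary randomized predictors. We attain $V^*_{\eta+\epsilon}(\mathcal H)+\epsilon$ from $O(d\log(1/\epsilon)/\epsilon^2)$ points if the adversary corrupts the distribution, and from $O(d/\epsilon^6)$ points if it corrupts the sample. On every observation, the same strategies also match the optimal mixture of [CM08], up to similar slack.

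Second, we prove for $\eta\le1/3$ that
$$\frac32-\frac{3}{2s}\ \le\ \frac{V^*_\eta(\mathcal H)}{\eta}\ \le\ \frac32-\frac1{160\,s},$$
where $s$ is the double star number of $\mathcal H$ (Definition 3). Thus $3/2$ can be beaten exactly when $s$ is finite. The constant is at most $3/2-1/(2k-2)$ for $k$ classifiers, and below $1.31$ for thresholds. These explicit constants are attained in Blanc's model with his sample size $O(d/\epsilon^2)$.

Third, for a finitely supported observation we replace the exponential program by one of polynomial size, whose value is never larger. We also close the gap that [CM08] leave for mixtures.

Several of our tools come from earlier work. From [Bla26] we take the plan of answering each prior on $\mathcal H$ with a predictor of low complexity and then applying the minimax theorem. The function $\phi$ of Section 3.4 is an extreme case of his Claim 3.2. Online learning was applied to this noise model in [KSTV26], and our use of it follows [Bla56, FS99]. Dualizing moment constraints into a pointwise inequality is familiar from minimax classification [MZP20]. The double star number is a variant of the star number of Hanneke and Yang [HY15].

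The new issue is the mass that the adversary has removed. The bound $3\eta/2$ counts all of it as misclassified. An optimal decision-maker must instead control his error at every point, including points he never sees. We show that this can be done without increasing the complexity of the predictor beyond a multiple of $d$.

Section 2 defines the model and gives a formula for the worst-case error. Section 3 treats the decision-maker and then the adversary, and ends with the main result, Theorem 14. Section 4 studies the error as a function of $\eta$, and Section 5 lists what remains open.

## 2 Setup and Definitions

### 2.1 The Learning Model

Let $\mathcal X$ be a countable set and let $\mathcal Z=\mathcal X\times\{0,1\}$. Countability avoids questions of measurability, and no bound depends on the size of $\mathcal X$. A finite class on an arbitrary space is covered by identifying points that no classifier separates. The class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ has VC dimension $d$, with $1\le d<\infty$.

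A *predictor* is a function $p:\mathcal X\to[0,1]$, the probability of answering $1$. A *mixture* is a predictor in $\operatorname{conv}\mathcal H$. A *truth* is a pair $(\mu,h)$, where $\mu$ is a distribution on $\mathcal X$ and $h\in\mathcal H$. We write $\mu_h$ for the law of $(x,h(x))$. The error of $p$ is
$$\mathcal E_\mu(h;p)=\sum_x\mu(x)\,|p(x)-h(x)|,$$
which is affine in $p$.

We put $\ell_p(x,y)=|p(x)-y|$ and $\operatorname{clip}(t)=\min\{1,t_+\}$, and write $Pg$ for the mean of $g$ under $P$. Sets of functions carry the topology of pointwise convergence. Thus $[0,1]^{\mathcal X}$ is compact, and the error is continuous in $p$. Throughout, $\eta,\epsilon>0$, $\eta+2\epsilon\le1$, $\eta'=\eta+\epsilon$, and $0<\delta<1/2$.

We use four standard facts.

**(F1)** [Fan53] Let $A$ be compact and convex and let $B$ be convex. If $F(a,b)$ is convex and lower semicontinuous in $a$, and affine in $b$, then $\min_a\sup_bF=\sup_b\min_aF$.

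**(F2)** [BM02, BBL05] Let $\mathfrak R_n(\mathcal A)=\sup_{z_1,\dots,z_n}\mathbb E\sup_{f\in\mathcal A}|\frac1n\sum_i\sigma_if(z_i)|$, where the $\sigma_i$ are independent uniform signs. This is $O(\sqrt{d/n})$ for a class of VC dimension $d$. It is unchanged by taking the closed absolutely convex hull, and is subadditive under sums of classes. Composition with an $L$-Lipschitz function vanishing at $0$ multiplies it by at most $2L$. For a $[0,1]$-valued class, with probability $1-\delta$, all empirical means over $n$ independent points are within $2\mathfrak R_n(\mathcal A)+\sqrt{\ln(1/\delta)/(2n)}$ of their expectations.

**(F3)** [Hau95] Under any distribution, a class of VC dimension at most $d$ has a $\gamma$-cover in $L_1$ that consists of at most $e(d+1)(2e/\gamma)^d$ of its members.

**(F4)** [CBL06, Theorem 2.2] For $K$ experts with gains in $[0,2]$, exponential weights has regret at most $\sqrt{2T\ln K}$ over $T$ rounds.

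### 2.2 The Noise Models and the Benchmarks

In S2 the adversary replaces $\mu_h$ by any distribution $P$ on $\mathcal Z$ with $\|P-\mu_h\|_{TV}\le\eta$. In S1 it must also preserve the marginal $\mu$. The decision-maker knows $\mathcal H$ and $\eta$. The *version space* is $\mathcal F_\eta(P)=\{h\in\mathcal H:P\ell_h\le\eta\}$. We work in S2 unless we say otherwise.

**Definition 1** *For $h\in\mathcal F_\eta(P)$, let*
$$L_\eta(p,h;P)=\sup\{\mathcal E_\mu(h;p):\|P-\mu_h\|_{TV}\le\eta\}.$$
*The risk of $p$ is $R_\eta(p;P)=\sup_{h\in\mathcal F_\eta(P)}L_\eta(p,h;P)$, taken to be $0$ if the version space is empty. We set*
$$V_\eta(P)=\min_pR_\eta(p;P),\qquad V^{\rm mix}_\eta(P)=\inf_{p\in\operatorname{conv}\mathcal H}R_\eta(p;P),\qquad V^*_\eta(\mathcal H)=\sup_PV_\eta(P).$$

All these quantities are nondecreasing in $\eta$. Both $L_\eta$ and $R_\eta$ are convex and lower semicontinuous in $p$, so the minimum is attained. The decision-maker's problem in [CM08] is the one defining $V^{\rm mix}_\eta(P)$.

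With a finite sample there are two adversaries. The *oblivious* adversary chooses $P$ as above, and the decision-maker receives $n$ independent draws from $P$. The *adaptive* adversary sees $n$ independent draws from $\mu_h$ and replaces at most $\eta n$ of them. In both cases $\hat P$ denotes the empirical distribution that the decision-maker sees.

No amount of data gives a worst-case expected error below $V^*_\eta(\mathcal H)$ against the oblivious adversary. Indeed, fix $P$ and let $\bar p$ be the mean of the decision-maker's output. His expected error under any consistent truth is $\mathcal E_\mu(h;\bar p)$, and the supremum over these truths is at least $V_\eta(P)$. By a maximal coupling, an adaptive adversary of power $\eta+\epsilon$ can simulate an oblivious one of power $\eta$, except with probability $e^{-2n\epsilon^2}$.

The value $V_\eta(P)$ itself cannot be reached from a sample (Proposition 13). We therefore compete with its largest value on a neighborhood of $P$. For $\tau\in[0,1]$, put
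$$g_{p,h,\tau}(x,y)=\big(\ell_p(x,y)-\ell_h(x,y)-\tau\big)_+=\mathbf 1\{h(x)=y\}\,\big(|p(x)-y|-\tau\big)_+ .$$

**Definition 2** *The set $\mathcal T$ of tests consists of the functions $\ell_h$ and $g_{p,h,\tau}$, for $h\in\mathcal H$, $p\in\operatorname{conv}\mathcal H$ and $\tau\in[0,1]$. Let $\|P-Q\|_{\mathcal T}=\sup_{g\in\mathcal T}|Pg-Qg|$. The local value at $P$ is*
$$V^{\rm loc}_{\eta,\epsilon}(P)=\sup\{V_{\eta+\epsilon}(Q):\|P-Q\|_{\mathcal T}\le\epsilon\}.$$

For a mixture $p$, the function $\ell_p$ is a convex combination of functions $\ell_h$. Hence (F2) gives $\mathfrak R_n(\mathcal T)=O(\sqrt{d/n})$.

**Definition 3** *A double star of order $r$ consists of classifiers $h_1,\dots,h_{2r}\in\mathcal H$ and points $x_0,x_1,\dots,x_{2r}$ such that*

**(a)** *$h_i(x_j)\ne h_j(x_j)$ for all distinct $i,j\in\{1,\dots,2r\}$;*

**(b)** *exactly $r$ of the classifiers give $x_0$ the label $1$.*

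*The double star number $s$ of $\mathcal H$ is the supremum of the orders of its double stars.*

The points need not be distinct, so any two classifiers form a double star of order $1$. Thresholds have $s=1$, because a point can isolate only an extreme member of a chain. Singletons have $s=1$ by (b), although their star number is unbounded. Halfplanes in $\mathbb Q^2$ have $s=\infty$: cut off single points on two opposite arcs of a circle, and place $x_0$ far beyond one of the arcs.

### 2.3 An Optimization-Based Description of the Risk

The first lemma is an instance of the formula of [RU00] for conditional value at risk.

**Lemma 4** *Some truth $(\mu,h)$ is consistent with $P$ if and only if $h\in\mathcal F_\eta(P)$. In that case*
$$L_\eta(p,h;P)=\eta\|p-h\|_\infty+\min_{\tau\in[0,1]}\big\{(1-\eta)\tau+Pg_{p,h,\tau}\big\}.$$

PROOF. Let $P^h(x)=P(x,h(x))$, a measure of mass $1-P\ell_h$. We have $\|P-\mu_h\|_{TV}\le\eta$ exactly when $\sum_x\min\{\mu(x),P^h(x)\}\ge1-\eta$. Equivalently, $\mu=\nu+\eta\rho$, where $0\le\nu\le P^h$ has mass $1-\eta$ and $\rho$ is a distribution. This proves the first claim.

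Put $e=|p-h|$. The supremum of $\eta\sum_x\rho(x)e(x)$ is $\eta\|e\|_\infty$. For all $\nu$ and $\tau$,
$$\sum_x\nu(x)e(x)\le(1-\eta)\tau+\sum_xP^h(x)(e(x)-\tau)_+=(1-\eta)\tau+Pg_{p,h,\tau}.$$
Choose $\tau$ with $P^h(e>\tau)\le1-\eta\le P^h(e\ge\tau)$. Equality holds when $\nu$ consists of all of $P^h$ on $\{e>\tau\}$ and the appropriate fraction of $P^h$ on $\{e=\tau\}$. □

Suppose $\|P-Q\|_{\mathcal T}\le\epsilon$. Then $\mathcal F_{\eta+\epsilon}(Q)\subseteq\mathcal F_{\eta+2\epsilon}(P)$. For $h\in\mathcal F_{\eta+\epsilon}(Q)$ and a mixture $p$, Lemma 4 gives $L_{\eta+2\epsilon}(p,h;Q)\le L_{\eta+2\epsilon}(p,h;P)+\epsilon$. Therefore
$$V^{\rm loc}_{\eta,\epsilon}(P)\le\min\big\{V^*_{\eta+\epsilon}(\mathcal H),\ V^{\rm mix}_{\eta+2\epsilon}(P)+\epsilon\big\}.\tag{2.1}$$

The term $\|p-h\|_\infty$ in Lemma 4 involves all of $\mathcal X$. The next lemma describes its possible bounds without reference to $\mathcal X$. Call a vector $M\in[0,1]^k$ *admissible* if $M_i+M_j\ge1$ for all $i\ne j$.

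**Lemma 5** *Let $h_1,\dots,h_k$ be distinct classifiers and let $M\in[0,1]^k$. A predictor with $\|p-h_j\|_\infty\le M_j$ for all $j$ exists if and only if $M$ is admissible. One such predictor is then*
$$p_M=(1-\beta)h_i+\beta(1-h_i),$$
*where $M_i$ is a smallest coordinate of $M$ and $\beta=\min\{M_i,1/2\}$.*

PROOF. Necessity follows from $\|h_i-h_j\|_\infty=1$. Conversely, $\|p_M-h_i\|_\infty=\beta\le M_i$, and $\|p_M-h_j\|_\infty\le1-\beta$ for $j\ne i$. If $\beta=M_i$, admissibility gives $1-\beta\le M_j$. Otherwise $1-\beta=1/2\le M_i\le M_j$. □

## 3 Optimal Strategies and Worst-Case Noise

We first let the decision-maker see $P$ itself, and then give him only a sample. We then bound his error from above and below.

### 3.1 The Decision-Maker in the Limit

**Proposition 6** *Let the marginal of $P$ be supported on a set $\mathcal X_0$ of $N$ points, and let $\mathcal F_\eta(P)$ consist of the distinct classifiers $h_1,\dots,h_k$. Then $V_\eta(P)$ is the value of the following linear program, which has $O(kN+k^2)$ variables and constraints:*
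$$\begin{array}{lll}\min:&u\\ \text{s.t.}:&u\ge\eta M_j+(1-\eta)\tau_j+\sum_{x\in\mathcal X_0}P(x,h_j(x))\,\xi_{jx}&j\le k\\ &\xi_{jx}\ge|p_x-h_j(x)|-\tau_j,\quad M_j\ge|p_x-h_j(x)|&j\le k,\ x\in\mathcal X_0\\ &M_i+M_j\ge1&i\ne j\\ &p_x,\ \xi_{jx},\ M_j,\ \tau_j\in[0,1].\end{array}\tag{3.2}$$
*An optimal predictor equals $p_x$ on $\mathcal X_0$ and $p_M$ elsewhere.*

PROOF. The program is linear because $|p_x-h_j(x)|$ is either $p_x$ or $1-p_x$. Given a predictor $p$, take $p_x=p(x)$, $M_j=\|p-h_j\|_\infty$, the minimizers $\tau_j$ of Lemma 4, and the smallest feasible $\xi$. By Lemmas 4 and 5, this is feasible with $u=R_\eta(p;P)$.

Conversely, the predictor built from a feasible solution satisfies $\|p-h_j\|_\infty\le M_j$, by the constraints and Lemma 5. Its risk is at most $u$ by Lemma 4. □

Since $V_\eta(P)\le V_\eta^{\rm mix}(P)$, this predictor is at least as good as the best mixture. The latter is hard to find, even when it is easy to test whether a given pattern of labels occurs in $\mathcal X$.

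**Proposition 7** *It is NP-hard to find a mixture of risk at most $V^{\rm mix}_\eta(P)+\eta/10$. This holds when $P$ is a point mass, $\mathcal X\subseteq\{0,1\}^k$ is given by a Boolean formula, and $\mathcal H$ consists of the $k$ coordinate functions, all distinct on $\mathcal X$.*

PROOF. Let $\Phi$ be a formula in $k-3$ variables. Let $\mathcal X$ consist of the zero string, all strings that begin with $10$ or $01$, and all strings $001z$ such that $z$ satisfies $\Phi$. Let $P$ be concentrated on the zero string with label $0$.

Every nonzero string in $\mathcal X$ contains both symbols. By Lemma 4, the mixture $p$ with weights $\alpha$ has risk $\eta(1-\omega)$, where $\omega=\min_{x\ne0}\min\{p(x),1-p(x)\}$.

If $\Phi$ is unsatisfiable, the weights $(\frac12,\frac12,0,\dots)$ give $\omega=1/2$. Since $\omega\le\min\{\alpha_1,\alpha_2\}$, a mixture within $\eta/10$ of optimal has $\alpha_1+\alpha_2\ge24/30$. If $\Phi$ is satisfiable, the weights $(\frac13,\frac13,\frac13,0,\dots)$ give $\omega=1/3$. Now $\omega\le1-\alpha_1-\alpha_2$, so such a mixture has $\alpha_1+\alpha_2\le23/30$. The weights therefore decide satisfiability. □

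### 3.2 The Decision-Maker Against an Adaptive Adversary

The empirical distribution of the clean sample is a truth consistent with $\hat P$. Also, $|p-h|=h+(1-2h)p$. So for any class $\mathcal A$ of predictors fixed in advance, (F2) shows that with probability $1-\delta$, whatever the adversary does,
$$\mathcal E_\mu(h;p)\le R_\eta(p;\hat P)+O\Big(\mathfrak R_n(\mathcal A)+\sqrt{\log(1/\delta)/n}\Big)\quad\text{for all }p\in\mathcal A.\tag{3.3}$$
The solution of (3.2) for $\hat P$ may simply memorize the sample, so (3.3) does not help with it. The following proposition, the central step of the paper, supplies a small class that always reaches the local value.

**Proposition 8** *There is a compact convex class $\mathcal G_\epsilon$ of predictors, depending only on $\mathcal H$ and $\epsilon$, such that $\mathfrak R_n(\mathcal G_\epsilon)=O(\epsilon^{-2}\sqrt{d/n})$ and, for every $P$,*
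$$\min_{p\in\mathcal G_\epsilon}R_\eta(p;P)\le V^{\rm loc}_{\eta,\epsilon}(P)+\epsilon.$$

PROOF. Write $v=V^{\rm loc}_{\eta,\epsilon}(P)\in[0,1]$. We may assume that the version space is nonempty. Fix a distribution $\pi$ on finitely many distinct classifiers $h_1,\dots,h_k\in\mathcal F_\eta(P)$. There are three steps. We find a response to $\pi$ that satisfies an inequality at every point, we simplify this response, and we bound the complexity of the result.

**(i) A pointwise inequality.** Let $\mathcal W$ be the closed absolutely convex hull of $\mathcal T$. For $p\in[0,1]^{\mathcal X}$, $\tau\in[0,1]^k$ and $w\in\mathcal W$, put $M_j=\|p-h_j\|_\infty$ and
$$F_{p,\tau,w}(z)=\sum_j\pi_j\big[\eta'M_j+(1-\eta')\tau_j+g_{p,h_j,\tau_j}(z)\big]+\frac2\epsilon\big(Pw-w(z)\big).$$

We claim that for every distribution $Q$ on $\mathcal Z$, some choice gives $QF_{p,\tau,w}\le v$. If $\|P-Q\|_{\mathcal T}\le\epsilon$, every $h_j$ lies in $\mathcal F_{\eta'}(Q)$. We then take $w=0$, a predictor attaining $V_{\eta'}(Q)$, and the minimizers $\tau_j$ of Lemma 4. Otherwise we take $w$ with $Qw-Pw>\epsilon$. Each bracket is at most $2$, so $QF_{p,\tau,w}\le0$.

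The map $(p,\tau,w)\mapsto QF_{p,\tau,w}$ is convex and lower semicontinuous on a compact convex set. By (F1), a single triple works for all $Q$. Applying it to point masses gives
$$F_{p,\tau,w}(z)\le v\qquad\text{for all }z\in\mathcal Z.\tag{3.4}$$

**(ii) A simpler response.** Fix this triple and its vector $M$, which is admissible. For $q\in[0,1]$ and $y\in\{0,1\}$, define
$$D_{q,y}(x)=c+\sum_j\pi_j\,(|q-y|-\tau_j)_+\,\mathbf 1\{h_j(x)=y\}-\frac2\epsilon\,w(x,y),$$
where $c=\sum_j\pi_j[\eta'M_j+(1-\eta')\tau_j]+\frac2\epsilon Pw-v$. Then (3.4) says that $D_{p(x),y}(x)\le0$. Both $D_{q,0}(x)$ and $D_{q,1}(x)$ are continuous in $q$. The first is nondecreasing and the second is nonincreasing. Let
$$a(x)=\int_0^1\operatorname{clip}\big(D_{q,1}(x)/\epsilon\big)\,dq,\qquad b(x)=1-\int_0^1\operatorname{clip}\big(D_{q,0}(x)/\epsilon\big)\,dq .$$

The first integrand vanishes for $q\ge p(x)$, so $a(x)\le p(x)$. Suppose that $D_{a(x),1}(x)>\epsilon$. Then $a(x)<p(x)$, and the integrand equals $1$ on an interval $[0,t]$ with $t>a(x)$. This contradicts the definition of $a(x)$, so $D_{a(x),1}(x)\le\epsilon$. Symmetrically, $b(x)\ge p(x)$ and $D_{b(x),0}(x)\le\epsilon$. By monotonicity, $D_{q,y}(x)\le\epsilon$ for both labels $y$ and all $q\in[a(x),b(x)]$.

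Now project the predictor of Lemma 5 onto this interval:
$$p'=\max\{a,\min\{p_M,b\}\}.$$
The interval contains $p(x)$, so $p'(x)$ lies between $p_M(x)$ and $p(x)$. Both of these are within $M_j$ of $h_j(x)$. Hence $\|p'-h_j\|_\infty\le M_j$ for every $j$.

Average the inequality $D_{p'(x),y}(x)\le\epsilon$ over $(x,y)\sim P$. The terms in $w$ cancel, and we obtain
$$\sum_j\pi_j\big[\eta'M_j+(1-\eta')\tau_j+Pg_{p',h_j,\tau_j}\big]\le v+\epsilon.\tag{3.5}$$
By Lemma 4 and $L_\eta\le L_{\eta'}$, it follows that $\sum_j\pi_jL_\eta(p',h_j;P)\le v+\epsilon$.

**(iii) The class.** Let $\mathcal U$ be the closed absolutely convex hull of the constant $1$ and the functions $g(\cdot,y)$, for $g\in\mathcal T$ and $y\in\{0,1\}$. It contains every $h$, $1-h$, $p_M$ and $w(\cdot,y)$, and $\mathfrak R_n(\mathcal U)=O(\sqrt{d/n})$. Since $|c|\le1+2/\epsilon$, we have $D_{q,y}\in(6/\epsilon)\,\mathcal U$.

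Let $\mathcal K$ be the closed convex hull of $\{\operatorname{clip}(6u/\epsilon^2):u\in\mathcal U\}$. Taking limits of Riemann sums shows that $a$ and $1-b$ belong to $\mathcal K$. Define $\mathcal G_\epsilon$ as the closed convex hull of
$$\big\{\max\{a,\min\{u,b\}\}:\ a\in\mathcal K,\ 1-b\in\mathcal K,\ u\in\mathcal U\big\}.$$
This is a class of predictors, and it contains $p'$. Maxima and minima are formed from sums and positive parts, so (F2) gives the stated bound on $\mathfrak R_n(\mathcal G_\epsilon)$.

Finally, apply (F1) on $\mathcal G_\epsilon$, with $\pi$ ranging over the finitely supported distributions on $\mathcal F_\eta(P)$:
$$\min_{p\in\mathcal G_\epsilon}R_\eta(p;P)=\sup_\pi\min_{p\in\mathcal G_\epsilon}\sum_h\pi_hL_\eta(p,h;P)\le v+\epsilon.\qquad\square$$

**Proposition 9** *Against the adaptive adversary, each of the following errors is attained with probability $1-\delta$.*

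**(a)** *Error at most $V^{\rm loc}_{\eta,\epsilon}(\hat P)+\epsilon$, from $n=O(d/\epsilon^6+\log(1/\delta)/\epsilon^2)$ points.*

**(b)** *If $|\mathcal H|=k$, error at most $\min\{V^*_{\eta+\epsilon}(\mathcal H),V^{\rm mix}_\eta(\hat P)\}+3\epsilon$, from $n=O(d/\epsilon^6+(k+\log(1/\delta))/\epsilon^2)$ points. This strategy solves $O(\epsilon^{-2}\log k)$ linear programs of size polynomial in $k$ and $n$.*

PROOF. For (a), minimize $R_\eta(\cdot\,;\hat P)$ over $\mathcal G_{\epsilon/2}$ and apply (3.3).

For (b), let $\mathcal X_0$ be the set of observed points, and let $j$ run over $\mathcal F_\eta(\hat P)$. For admissible $M$, the values $q\in[0,1]$ with $|q-h_j(x)|\le M_j$ for all $j$ form the nonempty interval
$$\Big[\max_j\,(1-M_j)h_j(x),\ \ 1-\max_j\,(1-M_j)(1-h_j(x))\Big].$$
Let $\Pi_M$ be the pointwise projection onto this interval. Decomposing into level sets shows that each of the two maxima lies in the convex hull of a fixed family of at most $2^k$ indicator functions. Let $\mathcal A$ be the convex hull of all $\Pi_Mp$ with $p\in\mathcal G_\epsilon\cup\operatorname{conv}\mathcal H$, over all version spaces and admissible $M$. By (F2),
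$$\mathfrak R_n(\mathcal A)=O\big(\epsilon^{-2}\sqrt{d/n}+\sqrt{k/n}\big).$$
We construct two members of $\mathcal A$, each with a computed upper bound on its risk. We output the one with the smaller bound and apply (3.3).

For the first, add to (3.2) the constraints $p_x=\sum_{h\in\mathcal H}\alpha_hh(x)$, with $\alpha$ a probability vector. Every mixture yields a feasible solution, so the optimum is at most $V^{\rm mix}_\eta(\hat P)$. By Lemma 4, the optimum bounds the risk of $\Pi_M\sum_h\alpha_hh$.

For the second, fix $\pi$ and take $P=\hat P$. Step (i) above remains valid with $\mathcal W=\operatorname{conv}\{\pm\ell_{h_j}\}$ and $v=V^*_{\eta'}(\mathcal H)$, the two cases now being whether $\max_j|Q\ell_{h_j}-\hat P\ell_{h_j}|\le\epsilon$. Impose (3.4) only on $\mathcal X_0\times\{0,1\}$. Treat $M$ as an admissible variable with $M_j\ge|p_x-h_j(x)|$ on $\mathcal X_0$, and minimize $v$. This is a linear program. Its optimum is at most $V^*_{\eta'}(\mathcal H)$, and averaging the constraints under $\hat P$ shows that it is nonnegative.

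The formulas of step (ii) turn its solution into a predictor $p'\in\mathcal G_\epsilon$. Their integrands are piecewise linear in $q$ with $O(k)$ pieces, so $p'$ is easy to evaluate. The argument of step (ii) applies at each point of $\mathcal X_0$. Hence $\Pi_Mp'=p'$ on $\mathcal X_0$, and (3.5) holds. The $j$th bracket in (3.5) is an upper bound on $L_\eta(\Pi_Mp',h_j;\hat P)$.

Run exponential weights on $\pi$, with these brackets as gains, for $\lceil2\epsilon^{-2}\ln k\rceil$ rounds. By (F4), the largest average gain is at most $V^*_{\eta'}(\mathcal H)+2\epsilon$. By convexity, it bounds the risk of the average of the predictors $\Pi_Mp'$. □

### 3.3 The Decision-Maker Against an Oblivious Adversary

When the distribution itself is corrupted, as in [CM08], far fewer points suffice. In S1 the marginal $\mu$ is that of $P$, and we write $V^{\rm flip}_\eta(P)=\min_p\sup_{h\in\mathcal F_\eta(P)}\mathcal E_\mu(h;p)$.

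**Proposition 10** *From $O((d\log(1/\epsilon)+\log(1/\delta))/\epsilon^2)$ draws from $P$, the decision-maker finds with probability $1-\delta$ a predictor $\bar p$ such that*
$$R_\eta(\bar p;P)\le V^{\rm loc}_{\eta,\epsilon}(P)+\epsilon .$$
*In S1, the same number of draws gives error at most $V^{\rm flip}_{\eta+\epsilon}(P)+\epsilon$.*

PROOF. Let $\gamma=\epsilon/7$. By (F2), a first sample of $O((d+\log(1/\delta))/\gamma^2)$ points gives $\|\hat P-P\|_{\mathcal T}\le\gamma$ with probability $1-\delta/2$. Condition on such a sample. The convex set $\mathcal Q=\{Q:\|Q-\hat P\|_{\mathcal T}\le\gamma\}$ contains $P$. Every $Q\in\mathcal Q$ satisfies
$$\mathcal F_\eta(P)\subseteq\mathcal F_{\eta+\gamma}(\hat P)\subseteq\mathcal F_{\eta'}(Q),\qquad V_{\eta'}(Q)\le v:=V^{\rm loc}_{\eta,\epsilon}(P).$$

Use (F3) to partition $\mathcal F_{\eta+\gamma}(\hat P)$ into sets $C_1,\dots,C_K$ with centers $h_j\in C_j$, such that $\hat P(h\ne h_j)\le\gamma$ for $h\in C_j$ and $\ln K=O(d\log(1/\gamma))$. The indicator of $\{h\ne h_j\}$ is the sum of the tests $g_{h,h_j,0}$ and $g_{h_j,h,0}$. Hence $Q(h\ne h_j)\le3\gamma$ for all $Q\in\mathcal Q$ and $h\in C_j$.

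For an action $A=(p,\tau)\in[0,1]^{\mathcal X}\times[0,1]^K$, define
$$\Gamma_j(A,z)=\eta'\sup_{h\in C_j}\|p-h\|_\infty+(1-\eta')\tau_j+g_{p,h_j,\tau_j}(z)\in[0,2].$$
By Lemma 4, for $Q\in\mathcal Q$,
$$\Big|\min_{\tau_j}Q\Gamma_j(A,\cdot)-\sup_{h\in C_j}L_{\eta'}(p,h;Q)\Big|\le3\gamma.\tag{3.6}$$
For a probability vector $\pi$, let $A_\pi$ minimize $\sup_{Q\in\mathcal Q}\sum_j\pi_jQ\Gamma_j(A,\cdot)$. This choice requires no knowledge of $P$. For each fixed $Q$, the minimum over $A$ is at most $v+3\gamma$ by (3.6). So (F1) gives
$$\sum_j\pi_jP\Gamma_j(A_\pi,\cdot)\le v+3\gamma.$$

Now run exponential weights for $T=\lceil18\gamma^{-2}\ln(2(K+1)/\delta)\rceil$ rounds. In round $t$, with weights $\pi^t$, play $A_t=A_{\pi^t}$, draw a fresh point $z_t$, and award the gains $\Gamma_j(A_t,z_t)$. Apply the Hoeffding–Azuma inequality to each of the $K$ sequences of gains and to their $\pi^t$-average. Together with (F4), this shows that with probability $1-\delta/2$,
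$$\max_j\frac1T\sum_tP\Gamma_j(A_t,\cdot)\le v+3\gamma+3\sqrt{\frac{2\ln(2(K+1)/\delta)}{T}}\le v+4\gamma .$$
By convexity, the average action $(\bar p,\bar\tau)$ satisfies the same bound. Then (3.6), with $Q=P$, gives $R_\eta(\bar p;P)\le v+7\gamma$.

In S1, use the gains $|p(x)-h_j(x)|$, and answer $\pi$ with the $\pi$-weighted majority vote of the centers. This vote minimizes $\sum_j\pi_j\mathcal E_\mu(h_j;p)$ over all $p$, so that sum is at most $V^{\rm flip}_{\eta'}(P)$. The online stage adds $\gamma$, and passing from the centers to all of $\mathcal F_\eta(P)$ adds $3\gamma$. □

### 3.4 Upper Bounds on the Decision-Maker's Error

Define the increasing function
$$\phi(t)=\frac{t}{2(1-t)}\quad(0\le t\le\tfrac12),\qquad\phi(t)=\frac{3t-1}{2t}\quad(\tfrac12\le t\le1).$$
It satisfies $\phi(1-t)=1-\phi(t)$ and $\phi(t)\ge t/2$. It also satisfies $(1-t)\phi(t)\le t/2$, which for $t\ge1/2$ amounts to $(2t-1)^2\ge0$. This last inequality is the condition of [Bla26, Claim 3.2], and $\phi$ is the function closest to $1/2$ that the claim permits.

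Let $\mathcal G_0$ be the closed convex hull of the predictors $\phi\circ m$ and $\operatorname{clip}(3m-1)$, for $m\in\operatorname{conv}\mathcal H$. Both transformations are $3$-Lipschitz, so $\mathfrak R_n(\mathcal G_0)=O(\sqrt{d/n})$.

**Proposition 11** *For every $P$, we have $\min_{p\in\mathcal G_0}R_\eta(p;P)\le C\eta$, where we may take*

**(a)** *$C=\frac32-\frac1{160s}$ for any class, with $1/\infty=0$;*

**(b)** *$C=\frac32-\frac1{2k-2}$ if $|\mathcal H|=k$;*

**(c)** *$C=2-\ln2<1.31$ if $\mathcal H$ is a class of thresholds.*

*Consequently $V^*_\eta(\mathcal H)\le C\eta$. Moreover, error $C\eta+\epsilon$ is attained against the adaptive adversary, with probability $1-\delta$, from $O((d+\log(1/\delta))/\epsilon^2)$ points.*

PROOF. The last statement follows from the first and (3.3). By (F1), it is enough to answer each distribution $\pi$ on finitely many $h_j\in\mathcal F_\eta(P)$. Put
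$$m=\sum_j\pi_jh_j,\qquad f=\ell_m,\qquad u_j=\min_x\pi\{i:h_i(x)=h_j(x)\}.$$
Thus $f(x,y)$ is the weight of the classifiers with $h_j(x)\ne y$, and $Pf\le\eta$. Taking $\tau=0$ in Lemma 4 gives, for any $p$,
$$\sum_j\pi_jL_\eta(p,h_j;P)\le P[(1-f)\ell_p]+\eta\sum_j\pi_j\|p-h_j\|_\infty.\tag{3.7}$$
For $p=\phi\circ m$ we have $\ell_p=\phi(f)$ and $\|p-h_j\|_\infty=1-\phi(u_j)$. So (3.7) is at most
$$\eta\Big(\frac32-\sum_j\pi_j\phi(u_j)\Big).\tag{3.8}$$

For (b), note that $u_j\ge\pi_j$. The function $t\phi(t)$ is convex, since its two pieces are convex and have the same slope $3/2$ at $t=1/2$. Jensen's inequality gives $\sum_j\pi_j\phi(\pi_j)\ge\phi(1/k)=1/(2k-2)$.

For (c), order the classifiers as $h_1\le h_2\le\cdots$, and let $F_j=\pi_1+\dots+\pi_j$. At every point, $h_j$ agrees with all earlier classifiers or with all later ones. So $u_j\ge\min\{t,1-t\}$ for $t\in[F_{j-1},F_j]$. Hence
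$$\sum_j\pi_j\phi(u_j)\ge2\int_0^{1/2}\phi(t)\,dt=\ln2-\tfrac12 .$$

For (a), the case $s=\infty$ follows from (3.8). Let $s<\infty$, and put $\gamma=1/(160s)$ and $\theta=0.32$.

Suppose first that $\min\{m(x),1-m(x)\}\le\theta$ for all $x$. Then $p=\operatorname{clip}(3m-1)$ is the majority vote, and $\ell_p$ vanishes unless $f\ge1-\theta$. Thus $(1-f)\ell_p\le f\theta/(1-\theta)$, and (3.7) is at most $\eta/(1-\theta)<(3/2-\gamma)\eta$.

Otherwise some $x_0$ has $\theta<m(x_0)<1-\theta$. By (3.8), it suffices to show that $\sum_j\pi_j\phi(u_j)\ge\gamma$. Suppose not. Then $\sum_j\pi_ju_j<2\gamma$. Let $x_j$ attain $u_j$, and call the ordered pair $(i,j)$ a *conflict* if $h_i(x_j)=h_j(x_j)$.

Two independent draws from $\pi$ form a conflict with probability $\sum_j\pi_ju_j<2\gamma$. Each of the four values of $(h_i(x_0),h_j(x_0))$ has probability greater than $\theta^2>1/10$. So the four conditional probabilities of a conflict sum to less than $20\gamma$.

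Independently draw $2(s+1)$ indices from $\pi$ conditioned on $h_j(x_0)=0$, and as many conditioned on $h_j(x_0)=1$. The expected number of conflicts between different draws is at most
$$4(s+1)^2\cdot20\gamma=\frac{(s+1)^2}{2s}\le s+1 .$$
Fix an outcome with at most $s+1$ conflicts, and delete one draw from each conflict. At least $s+1$ draws of each kind remain, with no conflict among them. They contain a double star of order $s+1$, which is a contradiction. □

### 3.5 The Adversary

A double star yields a disturbance that nearly matches these bounds. As the order grows, we recover the constant in the lower bound of [Bla26].

**Proposition 12** *Let $\eta\le1/3$. If $k=2r$ classifiers of $\mathcal H$ form a double star and all agree at some point $x_*$, then $V^*_\eta(\mathcal H)\ge(\frac32-\frac1{2k-2})\eta$. Every class satisfies $V^*_\eta(\mathcal H)\ge(\frac32-\frac3{2s})\eta$.*

PROOF. Let $\beta=\eta/(k-1)$ and $y_j=1-h_j(x_j)$. Let $P$ put mass $\eta-\beta$ on each of $(x_0,0)$ and $(x_0,1)$, and mass $\beta$ on $(x_j,y_j)$ for each $j=1,\dots,k$. This uses $2\eta+(k-2)\beta\le3\eta\le1$. Put the rest on $x_*$ with its common label.

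The classifier $h_i$ errs on mass exactly $\eta$. Obtain $\mu_i$ by moving this mass to $x_i$. Then $(\mu_i,h_i)$ is consistent with $P$. For any predictor $p$, writing $e_j=|p(x_j)-y_j|$, we have
$$\frac1k\sum_i\mathcal E_{\mu_i}(h_i;p)\ge\frac{\eta-\beta}2+\frac1k\sum_j\big[(k-1)\beta e_j+\eta(1-e_j)\big]=\frac{\eta-\beta}2+\eta.\tag{3.9}$$
This proves the first claim.

The second claim is trivial for $s=1$. Given a double star of order $t\ge2$, delete one classifier with each label at $x_0$. The remaining classifiers agree at the point $x_j$ of a deleted one. The first claim, with $k=2t-2$, gives the constant $\frac32-\frac1{4t-6}\ge\frac32-\frac3{2t}$. Take the supremum over $t$. □

The same construction shows that the neighborhood in Definition 2 cannot be dropped.

**Proposition 13** *Let $\eta\le1/3$. There is a class of four classifiers with the following property. For every $n$, every $\zeta>0$, and every strategy that outputs $\hat p$ from $n$ draws, some $P$ has $V_t(P)\le t$ for all $t\in(0,1]$, while $\mathbb E\,R_\eta(\hat p;P)\ge4\eta/3-\zeta$.*

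PROOF. Use the construction above with $k=4$, and replace $x_0$ by infinitely many copies on which the classifiers behave as at $x_0$. Choose uniformly a labeling $\sigma$ of $2N$ copies that has exactly $N$ ones. Let $P_\sigma$ give each of these labeled copies mass $(\eta-\beta)/N$, with the other masses unchanged. The labels of $P_\sigma$ are deterministic. By Lemma 4, a predictor that reproduces them has risk at most $t$ at power $t$.

Define $\mu_i$ as before. Each copy is kept by two of the four truths. So (3.9) holds with $(\eta-\beta)/2$ replaced by
$$\frac{\eta-\beta}{2N}\sum_{\text{copies }x}|\hat p(x)-\sigma(x)|.$$
Given the sample, at least $2N-n$ copies are unseen, and each of them has either label with probability at least $(N-n)/(2N)$. Hence, as $N\to\infty$, the expected risk is at least $\eta+(\eta-\beta)/2-o(1)=4\eta/3-o(1)$. Some $\sigma$ achieves this average. □

Collecting (2.1) and Propositions 6 and 9–12 gives the main result.

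**Theorem 14** *Let $\mathcal H$ have VC dimension $d$ and double star number $s$, and consider S2.*

**(a)** *With probability $1-\delta$, the decision-maker attains error at most*
$$V^{\rm loc}_{\eta,\epsilon}(P)+\epsilon\ \le\ \min\big\{V^*_{\eta+\epsilon}(\mathcal H)+\epsilon,\ \ V^{\rm mix}_{\eta+2\epsilon}(P)+2\epsilon\big\}.$$
*This takes $O((d\log(1/\epsilon)+\log(1/\delta))/\epsilon^2)$ points against the oblivious adversary. With $P=\hat P$, it takes $O(d/\epsilon^6+\log(1/\delta)/\epsilon^2)$ points against the adaptive adversary. No strategy, with any amount of data, has worst-case expected error below $V^*_\eta(\mathcal H)$ against the oblivious adversary.*

**(b)** *For $\eta\le1/3$,*
$$\Big(\frac32-\frac3{2s}\Big)\eta\le V^*_\eta(\mathcal H)\le\Big(\frac32-\frac1{160s}\Big)\eta,$$
*and for even $k$ the maximum of $V^*_\eta(\mathcal H)$ over classes of size $k$ is exactly $(\frac32-\frac1{2k-2})\eta$. Both upper bounds are attained within $\epsilon$ against the adaptive adversary from $O((d+\log(1/\delta))/\epsilon^2)$ points.*

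**(c)** *If $P$ is supported on $N$ points and its version space has $k$ members, a predictor of exactly optimal risk $V_\eta(P)\le V^{\rm mix}_\eta(P)$ is given by a linear program with $O(kN+k^2)$ variables and constraints.*

## 4 Dependence on the Power of the Adversary

Theorem 14(a) compares with the optimum at a slightly larger power. Since $V^*_\eta(\mathcal H)$ is monotone in $\eta$, the cost of this shift vanishes as $\epsilon\to0$ for all but countably many $\eta$. Under a mild condition, the cost is $O(\epsilon)$ for every $\eta$.

**Proposition 15** *If all classifiers in $\mathcal H$ agree at some point, then $V^*_{\eta+\epsilon}(\mathcal H)\le V^*_\eta(\mathcal H)+3\epsilon/2$.*

PROOF. Let $z_*=(x_*,y_*)$ be that point with its common label, and let $\lambda=\eta/\eta'$. Suppose $(\mu,h)$ is consistent with $P$ at power $\eta'$. Then $(\lambda\mu+(1-\lambda)\delta_{x_*},h)$ is consistent with $\lambda P+(1-\lambda)\delta_{z_*}$ at power $\eta$. Every predictor keeps at least a fraction $\lambda$ of its error, so $V^*_\eta(\mathcal H)\ge\lambda V^*_{\eta'}(\mathcal H)$. By Proposition 11, $(1-\lambda)V^*_{\eta'}(\mathcal H)\le3\epsilon/2$. □

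We finally determine the worst case for mixtures, which [CM08, Proposition 8] places in $[2\eta(1-\eta),2\eta]$ for both setups. The two setups turn out to differ.

**Proposition 16** *Let $\eta\le1/2$. Over all finite classes and all observations, the supremum of the worst-case error of the optimal mixture is $2\eta(1-\eta)$ in S1, and $2\eta-\eta^2$ in S2.*

PROOF. For the upper bounds, use (F1) and answer $\pi$ with the mixture $m$ itself, in the notation of Proposition 11. Since $Pf\le\eta\le1/2$, concavity gives $P[f(1-f)]\le\eta(1-\eta)$. In S1 the $\pi$-average of the error is $2P[f(1-f)]$. In S2 it is at most $P[f(1-f)]+\eta$, by (3.7).

The lower bound $2\eta(1-\eta)$ in S1 is that of [CM08]. For S2 we add one private point per classifier to their construction. Let $r=\lfloor\eta k\rfloor$ and $\eta_0=r/k$. For $i\in\mathbb Z_k$, let $W_i=\{i,\dots,i+r-1\}\subseteq\mathbb Z_k$, let $x_i$ be a new point, and let $h_i$ be the indicator of $W_i\cup\{x_i\}$.

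Let $P$ be uniform on $\mathbb Z_k\times\{0\}$. Moving the mass of $W_i$ to $x_i$ gives a consistent truth $(\mu_i,h_i)$. Averaged over $i$, every classifier, and hence every mixture, has error $\eta_0(1-\eta_0)+\eta_0(1-1/k)$. Let $k\to\infty$. □

## 5 Discussion

The limit model of [CM08] determines what a finite sample can achieve for each class, provided the decision-maker may use any randomized predictor. This freedom lowers the error and also removes the computational hardness. The constant $3/2$ is the optimal one precisely for classes with arbitrarily large double stars. For those classes our gain lies in the local guarantee, which adapts to the observed data.

Three questions remain. First, we do not know the right dependence on $\epsilon$ for reaching $V^*_\eta(\mathcal H)$ against the adaptive adversary, and we do not claim that $\epsilon^{-6}$ is necessary. Second, our efficient strategies are polynomial in the size of a finite class. Unlike those of [Bla26, KSTV26], they are not known to be efficient given only an oracle for empirical risk minimization. Third, the double star number determines the deficit below $3/2$ only up to a constant factor, and the exact optimal constant is open even for thresholds.
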